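# Continuum Isomap with a finite spectrum: curved examples and their classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuum Isomap represents a manifold by the eigenfunctions of an integral operator built from squared geodesic distances. It has been asserted that this operator has infinitely many nonzero eigenvalues whenever the manifold is curved. It is shown that the assertion is true for surfaces and false in every higher dimension, and two classifications of the exceptions are proved. In dimension three, the exceptions are the cones over round spheres of integer radius. In every dimension, the simply connected manifolds with exactly one negative eigenvalue are, up to a Euclidean factor, pieces of the cones of rank-one matrices over the real numbers, complex numbers, quaternions or octonions. Both results rest on a general theorem: on a simply connected manifold, finitely many eigenvalues of one sign force a finite spectrum and an algebraic metric. Neither completeness nor geodesic convexity is assumed.

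*Keywords:* Manifold learning; Continuum Isomap; Multidimensional scaling; Pseudo-Euclidean embedding; Riemannian cone

## 1. Introduction

Many high-dimensional data sets are modeled as samples from a low-dimensional manifold. Isomap (Tenenbaum et al., 2000) finds coordinates for such data by applying classical multidimensional scaling (MDS) to geodesic distances. Zha and Zhang (2007) formulated its continuous version as an eigenvalue problem for an integral operator. They proved that it recovers every manifold isometric to a convex Euclidean domain. They also remarked, without proof, that a curved manifold has infinitely many nonzero eigenvalues, so that any finite set of eigenfunctions loses information. This leads to the following question:

> Which manifolds have their geodesic distances represented exactly by finitely many Isomap eigenfunctions?

Negative eigenvalues must be counted here. By Schoenberg (1935), they are absent only when the manifold embeds in Hilbert space with its distances preserved, and this forces flatness (Feragen et al., 2015). Keeping them gives the pseudo-Euclidean representations of Goldfarb (1984) and Deng et al. (2024).

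Earlier work on the size of the spectrum mostly concerns particular spaces. Balov (2008) studied the rank of distance kernels on spheres. Spectra of circles, spheres and tori were computed by Adams et al. (2020), Kroshnin et al. (2022) and Lim and Mémoli (2022). Ma and Stepanov (2024) found infinitely many eigenvalues of each sign for products of spheres and real projective spaces. Kroshnin et al. (2025) showed that the numbers $n_+$ and $n_-$ of positive and negative eigenvalues are invariants of the metric space. The explicit computations use global symmetry and do not apply to an arbitrary parameterized patch.

The purpose of this paper is to answer the question in dimensions two and three, and in all dimensions when $n_-=1$. For simply connected manifolds, which include all patches embedded from a convex parameter domain, we prove the following.

* The numbers $n_+$ and $n_-$ are both finite or both infinite.
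* A surface has a finite spectrum only if its distances are those of a subset of the plane.
* A curved three-manifold has a finite spectrum exactly when its distances are given by the law of cosines on the cone over a sphere of *integer* radius. The finite values of $(n_+,n_-)$ in dimension three are $(3,0),(5,1),(7,3),(9,6),\ldots$
* We have $n_-=1$ exactly for pieces of a Euclidean space times a cone over a real, complex, quaternionic or octonionic projective space of diameter $\pi$.

On a general manifold, the conclusions apply to every small ball. We do not classify the manifolds of dimension at least four with $2\leqslant n_-<\infty$.

Section 2 fixes the notation, and Section 3 presents the curved examples. Section 4 proves the general finiteness theorem. Sections 5 and 6 treat dimensions two and three, and Section 7 treats one negative eigenvalue. Section 8 concludes.

## 2. Inertia and pseudo-Euclidean coordinates

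Throughout, $\mathcal M$ is a connected smooth Riemannian manifold of dimension $n$, without boundary and possibly incomplete. The distance $d$ is the infimum of lengths of paths. Let $\rho$ be a probability measure with full support and finite fourth moment. Continuum Isomap diagonalizes the operator on $L^2(\rho)$ with kernel

$$-\frac12\Big(d^2(x,y)-\int d^2(x,z)\,\mathrm d\rho(z)-\int d^2(z,y)\,\mathrm d\rho(z)+\iint d^2\,\mathrm d\rho\,\mathrm d\rho\Big).$$

**Definition.** The *inertia* $(n_+,n_-)$ of $\mathcal M$ counts the positive and negative eigenvalues of this operator with multiplicity. The spectrum is *finite* if both numbers are finite.

On finitely supported signed measures of total mass zero, put

$$\langle\alpha,\alpha'\rangle=-\tfrac12\iint d^2\,\mathrm d\alpha\,\mathrm d\alpha'.$$

Let $V$ be the quotient by the kernel of this form. The positive and negative indices of $V$ are $n_+$ and $n_-$ (Kroshnin et al., 2025, Proposition 4.15). Thus the inertia does not depend on $\rho$ and cannot increase on passing to a subset.

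We write $|a|^2=\langle a,a\rangle$, which may be negative, and reserve $\|\cdot\|$ for ordinary norms. For a base point $o$, the map $\Phi(x)=\delta_x-\delta_o$ satisfies

$$|\Phi(x)-\Phi(y)|^2=d^2(x,y). \tag{1}$$

Any map that satisfies (1) and affinely spans a nondegenerate space agrees with $\Phi$ up to a unique affine isometry. When the spectrum is finite, the scaled eigenfunctions are the coordinates of such a map.

**Lemma 1.** *If a nondegenerate symmetric form has positive or negative index at most $\kappa$, then every subspace on which it vanishes has dimension at most $\kappa$.*

**Proof.** Take $m$ independent vectors in the subspace. By nondegeneracy they have $m$ dual vectors. Together these span a space of inertia $(m,m)$. □

We also recall some Riemannian facts. A *small ball* is a geodesically convex ball on which $d^2$ is smooth. There $f=d^2(x,\cdot)$ solves the eikonal equation

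$$\|\nabla f\|^2=4f. \tag{2}$$

For any smooth solution of (2), the gradient lines of $\sqrt f$ in $\{f>0\}$ are unit-speed geodesics.

Let $R_v=R(\cdot,v)v$ be the Jacobi operator. Along a unit-speed geodesic $\gamma$ we use a parallel orthonormal frame. The Hessian $G(s,t)$ of $\frac12d^2(\gamma(t),\cdot)$ at $\gamma(s)$ satisfies the Riccati equation

$$(s-t)\,\partial_sG+G^2-G+(s-t)^2R_{\gamma'(s)}=0. \tag{3}$$

Let $J_1,J_2$ be the normal matrix Jacobi fields with initial value and derivative $(I,0)$ and $(0,I)$, and put $S=J_1^{-1}J_2$. Then $J_1^{\mathrm T}J_1'$ is symmetric, and on $\gamma'(0)^\perp$,

$$G(0,t)=t\,S(t)^{-1},\qquad S'=(J_1^{\mathrm T}J_1)^{-1}. \tag{4}$$

## 3. Curved manifolds with a finite spectrum

The cone $\mathcal C(Y)$ over a Riemannian manifold $Y$ is $(0,\infty)\times Y$ with the metric $\mathrm dr^2+r^2g_Y$. When $d_Y(y,y')\leqslant\pi$, its distance is given by

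$$d^2=r^2+r'^2-2rr'\cos d_Y(y,y'). \tag{5}$$

The curvature tensor annihilates the radial direction. A plane tangent to $Y$ with curvature $K_Y$ has curvature $(K_Y-1)/r^2$ in the cone.

**Example (integer cones).** Let $\mathcal C_k$ be the cone over the two-sphere of integer radius $k\geqslant2$. It is not flat. If $\theta\leqslant\pi/k$ is the angle between two points of the sphere, then (5) reads

$$d^2=r^2+r'^2-2rr'\cos k\theta. \tag{6}$$

Gegenbauer's connection formula (Andrews et al., 1999, Section 7.1) gives

$$\cos k\theta=\frac k2\sum_{0\leqslant i\leqslant k/2}(2k-4i+1)\frac{(k-i-1)!\,(-\frac12)_i}{i!\,(\frac32)_{k-i}}\,P_{k-2i}(\cos\theta),$$

where $P_l$ is the Legendre polynomial and $(a)_i$ is the rising factorial. The first coefficient is positive and all others are negative.

By the addition theorem, the right side of (6) has the form (1) for an analytic map $\Phi_0$. Its coordinates are multiples of $r$ times the spherical harmonics of degrees $k,k-2,\ldots$ These functions are affinely independent on every open set. Hence every open piece on which (6) holds has inertia

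$$\big(2k+1,\ k(k-1)/2\big). \tag{7}$$

**Example (rank-one cones).** Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$ with $q\geqslant2$, or the octonions with $q=2$. The projective space $\mathbb FP^q$ consists of the Hermitian idempotents $P$ of order $q+1$ and trace one (Faraut and Korányi, 1994). When its diameter is $\pi$, we have $\operatorname{Re}\operatorname{tr}(PP')=\cos^2(d_Y/2)$. With $X=rP$, formula (5) becomes

$$d^2(X,X')=2\operatorname{tr}\big((X-X')^2\big)-\big(\operatorname{tr}(X-X')\big)^2. \tag{8}$$

This quadratic form is positive on traceless matrices and negative on the identity. Every open piece of the cone affinely spans the Hermitian matrices. So $n_-=1$, and $n_+$ is the dimension of the traceless Hermitian matrices. The octonionic cone has dimension $17$ and inertia $(26,1)$.

Over $\mathbb R$ and $\mathbb C$, (8) is the squared trace-norm distance familiar from phase retrieval (Balan and Zou, 2016).

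The real case is easy to check directly. Let $\Omega\subset\mathbb R^n$, $n\geqslant3$, be an open circular cone of half-angle $\pi/4$, with metric tensor $4\|\tau\|^2I$ at $\tau$. Putting $X=\tau\tau^{\mathrm T}$ gives

$$d(s,t)=\|s-t\|\,\|s+t\|.$$

This manifold is geodesically convex and has planes of curvature $-3/(4\|\tau\|^4)$, yet it has only $n(n+1)/2$ nonzero eigenvalues. By Nash's embedding theorem it is a parameterized manifold in the sense of Zha and Zhang (2007). Their remark therefore fails for every $n\geqslant3$.

## 4. Finite inertia and algebraicity

We first show that a bound on the eigenvalues of one sign controls the whole spectrum.

**Theorem 2.** *Let $\mathcal M$ be simply connected, and assume $\kappa=\min(n_+,n_-)<\infty$. Then*

$$n_++n_-\leqslant\binom{n+\kappa+1}{n}-1.$$

*In normal coordinates, the metric and the map $\Phi$ are analytic and algebraic. Every nonempty open subset, with the restricted distance, has the same inertia as $\mathcal M$.*

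**Proof.** In the first two steps, $V$ and $\Phi$ are constructed from a small ball $U$. For $a\in V$ put $f_a(y)=|\Phi(y)-a|^2$. Let $\mathcal L$ be the space of functions $\langle\Phi(\cdot),a\rangle+c$. All these functions are smooth, being combinations of squared distance functions and constants.

*Step 1: analyticity along geodesics.* Let $Z_0$ be the set of $a\in V$ for which $f_a$ solves (2) on $U$. It is defined by polynomial equations and contains $\Phi(U)$.

Let $E$ be a finite-dimensional affine subspace through $\Phi(x)$. We claim that each $a\in Z_0\cap E$ near $\Phi(x)$ equals $\Phi(x')$ for some $x'$ near $x$. Indeed, $f_a$ is locally $C^2$-close to $d^2(x,\cdot)$, so it has a nondegenerate local minimum $x'$. By (2), $f_a(x')=0$. The descending gradient lines of $\sqrt{f_a}$ near $x'$ are geodesics ending at $x'$, so $f_a=d^2(x',\cdot)$ near $x'$. Following these lines outward extends the equality to $U$. Nondegeneracy of $V$ now gives $a=\Phi(x')$.

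Let $\gamma$ be a geodesic in $U$. Since $d^2(\gamma(s),\gamma(t))=(s-t)^2$, measures on $\gamma$ with zero mass and zero first moment are mutually orthogonal. By Lemma 1, the affine span $E$ of $\Phi(\gamma)$ has dimension at most $\kappa+1$. By the claim, the graph of $\Phi\circ\gamma$ locally coincides with the algebraic set

$$\{(t,a):a\in Z_0\cap E,\ \nabla f_a(\gamma(0))=-2t\gamma'(0)\}.$$

A smooth semialgebraic map is analytic and algebraic (Bochnak et al., 1998, Proposition 8.1.8). Thus the functions in $\mathcal L$ are analytic along geodesics. In particular, one that vanishes on an open set vanishes on $U$.

*Step 2: the local bound.* Let $m\leqslant\kappa+2$ be the largest dimension of the restriction of $\mathcal L$ to a geodesic. Choose $m$ functions that are independent on one geodesic. Their Wronskian is nonzero at some point $p$ of it, and remains nonzero on nearby geodesics through $p$. They therefore form a basis on each of these geodesics.

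If $\ell\in\mathcal L$ has zero $(m-1)$-jet at $p$, it vanishes on all these geodesics, hence on an open set, hence on $U$. Therefore

$$\dim V+1=\dim\mathcal L\leqslant\binom{n+\kappa+1}{n}.$$

We may now take $E=V$ in Step 1. For any $p\in U$, the graph of $\Phi\circ\exp_p$ is locally $\{(X,a):a\in Z_0,\ \nabla f_a(p)=-2X\}$. So this map is analytic and algebraic. The same holds for the metric, which by (1) is the induced one.

*Step 3: from balls to $\mathcal M$.* Every open subset of a small ball affinely spans the space of that ball. The local maps therefore differ by unique affine isometries. As $\mathcal M$ is simply connected, they fit together into an analytic map $\Psi$ on $\mathcal M$. It remains to show that $\Psi$ satisfies (1).

Put $F(x,y)=|\Psi(x)-\Psi(y)|^2$. By analyticity, each $F(x,\cdot)$ solves (2) on $\mathcal M$. Hence $r_x=\sqrt{F(x,\cdot)}$ is real and 1-Lipschitz, and $r_x\leqslant d(x,\cdot)$.

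The kernel $e=d^2-F$ has finite positive or negative index on finitely supported measures. It vanishes on $U\times U$ for every small ball $U$. By Lemma 1, the functions $e(x,\cdot)$, $x\in U$, span a finite-dimensional space. Inside any given open set, choose $U$ so that this dimension is minimal. Let $B\supset U$ be the interior of the common zero set of these functions. By minimality, $y\in B$ whenever $e$ vanishes near some $(x,y)$ with $x\in U$.

Take $x\in U$ and $y\in B$ with $y\ne x$. Let $\sigma$ be the gradient line of $r_x$ with $\sigma(0)=y$. For $s>0$,

$$d(x,\sigma(s))\leqslant r_x(y)+s=r_x(\sigma(s)),$$

so $e(x,\sigma(s))=0$. For the backward direction, let $s>0$ be smaller than $r_x(y)$ and than the radius of a small ball about $y$. The sphere of radius $s$ about $y$ contains a point $z$ with $d(x,z)=d(x,y)-s$. Since $d(x,\cdot)=r_x$ near $y$, this point is $\sigma(-s)$. Thus $e(x,\sigma(-s))=0$ as well.

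Both conclusions persist when $(x,y)$ is varied, so these points of $\sigma$ lie in $B$. Hence $B$ is invariant under the local flows of the fields $\nabla F(x,\cdot)$, $x\in U$.

These fields span every tangent space. Otherwise some nonzero vector at some $y$ would annihilate $F(x,\cdot)$ for all $x\in U$, and by analyticity for all $x$. This is false for $x$ near $y$. The orbits of the flows are therefore open, and connectedness gives $B=\mathcal M$. So $e(x,\cdot)=0$ for a dense set of $x$, and $e=0$. □

From now on we identify a small ball with its image in $V$. Let $P_y$ be the orthogonal projection onto the tangent space at $y$, and let $h$ be the second fundamental form. Define $A_a$ by $\langle A_au,u'\rangle=\langle h(u,u'),a\rangle$. At $y$ we then have

$$\nabla f_a=-2P_y(a-y),\qquad \tfrac12\operatorname{Hess}f_a=I-A_{a-y},\qquad \exp_y^{-1}x=P_y(x-y). \tag{9}$$

In particular, the exponential map is algebraic jointly in the point and the vector.

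## 5. Surfaces

We treat the kernel $\cos d$ together with $d^2$, because it governs cones by (5). A kernel has *finite rank* if it is a finite sum of products $a(x)b(y)$.

**Theorem 3.** *Let $U$ be a small ball in a surface with curvature $K$. If $d^2$ has finite rank on $U$, then $K=0$. If $\cos d$ has finite rank on $U$, then $K=1/k^2$ for an integer $k\geqslant1$.*

**Proof.** For a unit tangent vector $\xi$, consider the geodesic $\gamma_\xi$ and the scalar function $w=J_2/J_1$. The Jacobi equation gives

$$K(\xi,t):=K(\gamma_\xi(t))=\tfrac12\{w,t\},$$

where the braces denote the Schwarzian derivative.

For $s<t$, the mixed normal derivative of $d$ at $(\gamma_\xi(s),\gamma_\xi(t))$ equals $-1/[J_1(s)J_1(t)(w(t)-w(s))]$. Put $\varphi(t)=t$ in the first case and $\varphi(t)=\tan t$ in the second. Differentiating the given kernel shows that

$$\frac{\varphi(t)-\varphi(s)}{w(t)-w(s)}$$

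has rank bounded independently of $\xi$. A linear relation among its columns can be solved for $\varphi(t)$, as is classical for the kernels of Löwner (1934). Thus $\varphi(t)=Q_\xi(w)$ for a rational function $Q_\xi$ of bounded degree.

Inside any open set of vectors $\xi$, choose a smaller open set on which the degree of $Q_\xi$ and the multiplicities of its critical points are constant. There its coefficients and critical points vary smoothly. We claim that its only possible critical values are $\infty$ in the first case and $\pm i$ in the second.

Suppose not. After shrinking the open set, there is a critical point near which $t$ is holomorphic in $w$, or in $1/w$ if the point is $w=\infty$. In a local coordinate $z$ at this point,

$$t-\tau(\xi)=z^m,\quad m\geqslant2,\qquad K=z^{-2m}\psi(\xi,z),\quad\psi(\xi,0)=\tfrac14(1-m^{-2})\neq0.$$

For any vector field $X$ in the variable $\xi$, differentiation at fixed $t$ gives

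$$XK=-(X\tau)\,\partial_tK+O(z^{-2m}), \tag{10}$$

and $\partial_tK$ has a pole of order exactly $3m$.

Let $X_0$ generate the geodesic flow. Let $X_1,X_2$ be the horizontal and vertical fields whose variations of $\gamma_\xi$ are $J_1,J_2$. Then $[X_1,X_2]=\pm X_0$. Since curvature is a function on the surface,

$$X_0K=\partial_tK,\qquad X_2K=w\,X_1K.$$

These are identities between rational functions of $w$, so they also hold near the critical point. By (10), the first gives $X_0\tau=-1$. The second shows that $X_2\tau-wX_1\tau$, divided by $w$ if the point is $w=\infty$, has a zero of order at least two. Hence $X_1\tau=X_2\tau=0$. The bracket relation gives $X_0\tau=0$, a contradiction.

We now apply the Riemann–Hurwitz formula. In the first case $Q_\xi$ has degree one, so $K=0$. In the second, $e^{2it}=(1+iQ_\xi)/(1-iQ_\xi)$ is the $k$th power of a Möbius function of $w$. Therefore $K=\frac12\{e^{2it/k},t\}=1/k^2$. Since $k$ is bounded and these conclusions hold on a dense set, $K$ is constant. □

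**Corollary 4.** *Every non-flat surface has $n_+=n_-=\infty$. A simply connected surface has $\min(n_+,n_-)<\infty$ if and only if it admits a distance-preserving map into $\mathbb R^2$.*

**Proof.** If the minimum is finite, Theorems 2 and 3 show that all small balls are flat. They then have inertia $(2,0)$. In the simply connected case, so does the surface. The converse is immediate. □

**Remark.** The same conclusion $n_+=n_-=\infty$ holds for any manifold containing a non-flat totally geodesic surface. This includes every open piece of a non-flat symmetric space.

## 6. Three-dimensional manifolds

The integer cones are the only exceptions in dimension three. We write $\mathcal C_1=\mathbb R^3$, so that (6) and (7) also hold for $k=1$.

**Theorem 5.** *A simply connected three-manifold $\mathcal M$ has $\min(n_+,n_-)<\infty$ if and only if, for some integer $k\geqslant1$, there is a local isometry $\mathcal M\to\mathcal C_k$ under which all distances in $\mathcal M$ are given by (6). The inertia is then $(2k+1,\,k(k-1)/2)$.*

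The proof continues geodesics to complex time in order to find a flat direction along each of them. We begin with two lemmas that are also used in Section 7.

### 6.1. Recognizing cones

The first lemma is a standard argument for nullity distributions (cf. Dajczer and Tojeiro, 2019).

**Lemma 6.** *Let $\mathcal N$ be a smooth distribution annihilated by the curvature tensor, with $\dim\mathcal N^\perp\geqslant2$. Suppose a smooth linear form $\mu$ on $\mathcal N$ satisfies*

$$\nabla_u\zeta+\mu(\zeta)u\in\mathcal N \tag{11}$$

*for all vectors $u$ and all sections $\zeta$ of $\mathcal N$. Then the manifold is locally $\mathbb R^j\times Y$ or $\mathbb R^j\times\mathcal C(Y)$, with $\mathcal N^\perp=TY$.*

**Proof.** The expression in (11) defines a connection $D$ on $\mathcal N$. Modulo $\mathcal N$,

$$0=R(u,v)\zeta\equiv(D_v\mu)(\zeta)\,u-(D_u\mu)(\zeta)\,v.$$

Since $\dim\mathcal N^\perp\geqslant2$, this gives $D\mu=0$. Hence $\ker\mu$ is parallel for $D$, and so for $\nabla$. It splits off as a flat factor by the local de Rham theorem. If $\mu=0$, we are done.

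Otherwise take the section $\zeta\perp\ker\mu$ with $\mu(\zeta)=-1$. Then $\nabla_u\zeta-u\in\ker\mu$, so $\nabla\zeta=I$ on the remaining factor. With $r=\|\zeta\|$, we have $\zeta=r\nabla r$, and the flow of $\zeta$ scales the metric. This factor is therefore a cone. □

**Lemma 7.** *Let $\mathcal M$ be simply connected with a finite spectrum. Let $\mathcal M_0$ be $\mathbb R^j$ times one of the curved cones of Section 3, with its analytic map $\Phi_0$. Any isometry from a small ball of $\mathcal M$ onto an open subset of $\mathcal M_0$ extends to a local isometry $\tau:\mathcal M\to\mathcal M_0$, and $\Phi_0\circ\tau$ satisfies (1).*

**Proof.** A local isometry from a simply connected analytic manifold into a complete analytic one extends globally, by continuation along paths (Kobayashi and Nomizu, 1963, Chapter VI, Section 6). Completeness serves only to keep the continuation inside the target. Here the scalar curvature of $\mathcal M_0$ is $c/r^2$ with $c\neq0$, while that of $\mathcal M$ is bounded on each compact path. So the continuation stays in a complete region $r\geqslant r_0>0$, and $\tau$ exists. Both sides of (1) are analytic by Theorem 2, and they agree on an open set. □

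### 6.2. Complex geodesics

Let $U\subset V$ be a small ball in a non-flat, simply connected three-manifold with a finite spectrum. Extend the form bilinearly to $V\otimes\mathbb C$. The Zariski closure $Z$ of $U$ has dimension three. Let $U_{\mathbb C}\subset Z$ be a small complexification of $U$. The pairs $\xi=(p,v)$ with $p\in U_{\mathbb C}$, $v$ tangent and $|v|^2=1$ form a connected complex manifold $\mathcal S$ of dimension five.

The algebraic function $\gamma_\xi(t)=\exp_p(tv)$ has a compact Riemann surface $C_\xi$, on which $t$ and $\gamma_\xi$ are meromorphic. Outside a proper algebraic subset of $\mathcal S$, its singular values of $t$ are constant in number. There these values and the Puiseux expansions, including those at $t=\infty$, vary holomorphically with $\xi$. We call such $\xi$ *generic*, and take the generic set to be invariant under $v\mapsto-v$. Generic vectors are dense among the real ones.

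Analytic continuation gives three identities:

$$|P_y(a-y)|^2=|a-y|^2\qquad(a\in Z,\ y\in U_{\mathbb C}), \tag{12}$$

$$P_y(\gamma_\xi(t)-y)=(t-s)\gamma_\xi'(s)\qquad(y=\gamma_\xi(s)\text{ on the initial arc}), \tag{13}$$

$$|\gamma_\xi(t)-\gamma_\xi(s)|^2=(t-s)^2. \tag{14}$$

Any branch may be used for $\gamma_\xi(t)$ in (13), and any two branches in (14).

**Lemma 8.** *For generic $\xi$, the ratio $\|\gamma_\xi\|/(1+|t|)$ is bounded on $C_\xi$.*

**Proof.** Otherwise, for an open set of $\xi$, there is a pole at which $\gamma_\xi$ grows faster than $1+|t|$. Let $u\neq0$ be its leading coefficient. By (12), $|P_yu|^2=|u|^2$ for all $y$. By (13), $P_yu=0$ on the initial arc. So the nonconstant function $\ell=\langle u,\cdot\rangle$ satisfies $|\nabla\ell|^2\equiv0$, and the arc lies in its critical set $\Sigma$.

The point $[u]$ lies in the part of $Z$ at infinity, which has dimension two. After shrinking the open set, the fibers of $\xi\mapsto[u]$ are therefore manifolds of dimension at least three. They are invariant under the geodesic flow. All arcs from one fiber lie in the same set $\Sigma$, and $\dim\Sigma\leqslant2$.

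Arcs contained in the singular or one-dimensional part of $\Sigma$ account for at most countably many curves in $\mathcal S$. So for a dense set of $(p,v)$ in the fiber, $\Sigma$ is a smooth surface $\{\eta=0\}$ near $p$. Its unit tangent vectors form a three-manifold, in which the fiber must be open. Hence $\operatorname{Hess}\eta$ vanishes on $T\Sigma$ near $p$. Thus $\Sigma$ is totally geodesic there, and $R_v$ preserves $T_p\Sigma$.

Write $\ell-\ell(p)=\eta^m\chi$ with $\chi\not\equiv0$ on $\Sigma$. Then $|\nabla\ell|^2=0$ gives $|\nabla\eta|^2=0$ on $\Sigma$. The null vector $\nabla\eta$ therefore spans $T_p\Sigma\cap v^\perp$, and it is an eigenvector of $R_v$.

A symmetric operator on a nondegenerate plane with a null eigenvector has a double eigenvalue. So the discriminant of $R_v$ on $v^\perp$ vanishes on an open subset of $\mathcal S$, hence everywhere. For real $v$ this makes $R_v$ scalar on $v^\perp$. By Schur's theorem $U$ has constant curvature. Applying Theorem 3 to its totally geodesic surfaces shows that it is flat, a contradiction. □

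**Lemma 9.** *Let $\xi=(p,v)$ be generic. Let $a,b$ be the values of two branches of $\gamma_\xi$ at a nonsingular $t_0\neq0$. Then $A_{a-b}$ at $p$ has rank at most one.*

**Proof.** By (9) and (13), $\nabla f_a=\nabla f_b$ along the initial arc, so $A_{a-b}v=0$. Suppose that $A_{a-b}$ has rank two.

*Step 1: a square root of the squared distance.* The branch of $(y,X)\mapsto\exp_yX$ through $a$ takes values in $Z$ and satisfies $P_y(\exp_yX-y)=X$. So it has constant rank three. Its local image is a manifold $Z_a$, on which each map $a'\mapsto P_y(a'-y)$ is a chart. Define $Z_b$ likewise.

For $a'\in Z_a$ and $b'\in Z_b$, take the square roots $r_{a'}$ and $r_{b'}$ of $f_{a'}$ and $f_{b'}$ that are close to $t_0$ near $p$. By (12) they have unit gradients. On a surface through $p$ orthogonal to $v$, the function $r_a-r_b$ has a nondegenerate critical point at $p$. By the implicit function theorem, $r_{a'}-r_{b'}$ has a critical point $y$ on this surface that depends holomorphically on $(a',b')$.

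At $y$ the two unit gradients are close to $-v$ and have the same tangential part. So they equal a common vector $-v'$. The chart property shows that $a'$ and $b'$ lie on branches of $\gamma_{(y,v')}$, at times $r_{a'}(y)$ and $r_{b'}(y)$. By (14),

$$|a'-b'|^2=\big(r_{a'}(y)-r_{b'}(y)\big)^2. \tag{15}$$

*Step 2: behavior at infinity.* Put the origin at $p$. Let $\gamma_1,\gamma_2$ be geodesics from $p$ with directions $v_1,v_2$ near $v$. By (15), on the chosen branches near $(t_0,t_0)$, the function

$$F(t,s)=|\gamma_1(t)-\gamma_2(s)|^2=t^2+s^2-2\langle\gamma_1(t),\gamma_2(s)\rangle$$

is the square of a holomorphic function close to $t-s$. Thus $F$ and its first derivatives vanish on a compact irreducible curve in the product of the two Riemann surfaces. Both $t$ and $s$ are nonconstant on this curve, and along it

$$t=\langle\gamma_1'(t),\gamma_2(s)\rangle,\qquad s=\langle\gamma_1(t),\gamma_2'(s)\rangle. \tag{16}$$

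By Lemma 8, at each point over $t=\infty$ the functions $\gamma/t$ and $\gamma'$ have a common finite limit. We call it an asymptotic vector. Approach a point of our curve where $t=\infty$. The first equation in (16) forces $s\to\infty$. For the corresponding asymptotic vectors $c_1,c_2$, both $t/s$ and $s/t$ then tend to $\langle c_1,c_2\rangle$. So this number is $\pm1$.

There are finitely many asymptotic vectors, and they are holomorphic in the direction. Hence, for some choice of branches and some $\epsilon=\pm1$,

$$\langle c_1(v_1),c_2(v_2)\rangle\equiv\epsilon.$$

*Step 3: reversing the direction.* The generic directions at $p$ form a connected set, since the quadric $|v|^2=1$ is irreducible. Continue $v_2$ through this set to $-\epsilon v_1$. Then $c_2$ becomes $-\epsilon c$, where $c$ is an asymptotic vector of $\gamma_1$. But (14) gives $\langle\gamma_1(t),\gamma_1(s)\rangle=ts$ on all branches, so $\langle c_1,c\rangle=1$. This yields $\epsilon=-\epsilon$, a contradiction. □

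### 6.3. Proof of Theorem 5

Sufficiency and the inertia were shown in Section 3. For necessity, Theorem 2 gives a finite spectrum and settles the flat case. So assume that $\mathcal M$ is not flat.

Fix a real generic $\xi=(p,v)$ and a nonsingular $t_0\ne0$. Let $a_1,\ldots,a_m$ be all the values of $\gamma=\gamma_\xi$ over $t_0$. Two non-proportional symmetric matrices of rank one differ by a matrix of rank two. So by Lemma 9, all the operators $A_{a_i-a_1}$ at $p$ are multiples of a single $\nu\nu^{\mathrm T}$.

Let $\Lambda$ be any linear functional that vanishes on $\nu\nu^{\mathrm T}$. The function $\ell=\Lambda(A_{\gamma(t)-p})$ on $C_\xi$ takes a single value $\ell_0$ over $t_0$. By Lemma 8, $(\ell-\ell_0)/(t-t_0)$ is bounded on $C_\xi$, hence constant. Thus $\ell$ is affine in $t$. It is also $O(t^2)$ on the initial arc, so it vanishes. By (9),

$$G(0,t)=I-\phi(t)\,\nu\nu^{\mathrm T}$$

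for a scalar function $\phi$. Since $G$ is real for real $t$ and fixes $v$, we may take $\nu$ to be a real unit vector orthogonal to $v$.

Complete $\nu$ to an orthonormal basis $(e,\nu)$ of $v^\perp$. By (4), $J_1^{\mathrm T}J_1=D^2$ with $D=\operatorname{diag}(1,*)$ positive. Write $J_1=OD$ with $O$ orthogonal. Since $J_1^{\mathrm T}J_1'$ is symmetric, the skew matrix $DO^{\mathrm T}O'D$ is also symmetric. So $O'=0$ and $J_1=D$. The Jacobi equation now gives

$$R_{\gamma'(t)}\,e(t)=0, \tag{17}$$

where $e(t)$ is the parallel field with $e(0)=e$.

In dimension three, $\langle R_vu,u\rangle$ is a quadratic form in $u\times v$. By (17) and continuity, this form is degenerate on every plane, so it has rank at most one. On an open set where it is nonzero, it is a multiple of $\langle u\times v,\zeta\rangle^2$ for a smooth unit field $\zeta$. The curvature tensor annihilates $\zeta$, and $\ker R_v=\operatorname{span}(v,\zeta)$ whenever $v$ is not parallel to $\zeta$.

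By (17), this plane is parallel along generic geodesics. Hence $\nabla_v\zeta\in\operatorname{span}(v,\zeta)$ for a dense set of $v$. By linearity, $\nabla_v\zeta$ is a fixed multiple of $v$ modulo $\zeta$. This is (11) for $\mathcal N=\mathbb R\zeta$.

By Lemma 6, a small ball lies in $\mathbb R\times Y$ or in $\mathcal C(Y)$ for a surface $Y$. In the first case $Y$ is flat by Theorem 3, which is excluded. In the second, (5) shows that $\cos d_Y$ locally has finite rank. By Theorem 3, $Y$ has curvature $1/k^2$, and $k\geqslant2$ because $\mathcal M$ is not flat. Lemma 7 completes the proof. □

## 7. One negative eigenvalue

We return to arbitrary dimension and consider the smallest possible departure from Euclidean MDS.

**Theorem 10.** *A simply connected manifold $\mathcal M$ has $n_-=1$ if and only if it admits a distance-preserving map onto an open subset of*

$$\mathbb R^j\times\mathcal C(Y),\qquad j\geqslant0,$$

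*where $Y$ is $\mathbb RP^q$, $\mathbb CP^q$ or $\mathbb HP^q$ with $q\geqslant2$, or the octonionic projective plane, scaled to diameter $\pi$.*

The proof starts from the fact that the geodesics are plane curves in $V$. Euclidean submanifolds with this property were classified by Little (1976) and Sakamoto (1977); see Blomstrom (1986) for indefinite spaces. Here the accelerations are null vectors and the second fundamental form is not parallel, so we argue directly.

**Proof.** Sufficiency follows from (8). Assume $n_-=1$. By Theorem 2, $V$ is a finite-dimensional Minkowski space and no small ball is flat. In $V$, orthogonal null vectors are parallel. Also, $|a|^2\geqslant0$ whenever $a$ is orthogonal to a nonzero null vector.

*Step 1: geodesics are conics.* Differentiating $|\gamma(s)-\gamma(t)|^2=(s-t)^2$ gives $\langle\gamma''(s),\gamma''(t)\rangle=0$. So $\gamma''$ stays in one null line, and $|h(v,v)|^2=0$ for all $v$. Polarization gives

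$$\langle h(v,v),h(u,v)\rangle=0,\qquad\langle h(u,u),h(v,v)\rangle=-2|h(u,v)|^2\leqslant0. \tag{18}$$

Put $B_v=A_{h(v,v)}$. It is negative semidefinite and annihilates $v$. The Gauss equation gives $R_v=\frac32B_v$.

Take a unit $v$ at $p$ with $B_v\neq0$, and put $w=h(v,v)$. Then

$$\gamma(t)=p+tv+\phi(t)w,\qquad\phi(t)=t^2/2+O(t^3).$$

Let $A(s)$ be the operator $A_w$ at $\gamma(s)$. By (9),

$$G(s,t)=I-\big(\phi(t)-\phi(s)-(t-s)\phi'(s)\big)A(s).$$

Substituting this into (3) at $s=0$, we obtain

$$(\phi-t^2/2)B_v=t\phi\,A'(0)+\phi^2B_v^2.$$

The functions $t\phi$ and $\phi^2$ are linearly independent. So there are numbers $\mu=\mu(v)$ and $\beta=\beta(v)>0$ with

$$A'(0)=\mu B_v,\qquad B_v^2=-\beta B_v,\qquad\phi-t^2/2=\mu t\phi-\beta\phi^2.$$

Thus $B_v=-\beta\Pi_v$ for an orthogonal projection $\Pi_v$. The last equation gives $\phi'''(0)=3\mu$ and $\phi''''(0)=12\mu^2-6\beta$.

Restrict to an open set at each point of which the rank of $B_v$ attains its largest value $m\geqslant1$. Then $\beta(v)=-\operatorname{tr}B_v/m$ is a quadratic form, and $B_v^2=-\beta(v)B_v$ holds for all $v$ by continuity. Along $\gamma$ we have $\mu=\phi'''/(3\phi'')$ and $B_{\gamma'(s)}=\phi''(s)A(s)$. Therefore, along every geodesic with $\beta>0$,

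$$\beta'=4\mu\beta,\qquad\mu'=\mu^2-2\beta. \tag{19}$$

*Step 2: the form $\beta$.* At a fixed point, let $\lambda>0$ be the largest eigenvalue of $\beta$. Let $E$ be its eigenspace and put $\mathcal N=E^\perp$. Take a unit $v\in E$ and a unit $v'$ in the range of $\Pi_v$. Then

$$\lambda=-\langle B_vv',v'\rangle=-\langle B_{v'}v,v\rangle\leqslant\beta(v').$$

Hence $v'\in E$. Since $v'\perp v$, we have $\dim E\geqslant2$. The null vectors $h(v,v)$ and $h(v',v')$ have inner product $-\lambda$, so they are not parallel.

Let $\zeta\in\mathcal N$. The ranges of $\Pi_v$ and $\Pi_{v'}$ lie in $E$. So the null vector $h(\zeta,\zeta)$ is orthogonal to both $h(v,v)$ and $h(v',v')$, and it must vanish.

By (18), the image of the linear map $u\mapsto h(\zeta,u)$ now consists of null vectors, so it lies in a line. If this map were nonzero, the first identity in (18) would put every $h(u,u)$ in that line, which is false. Thus $\mathcal N$ is exactly the kernel of $h$, and

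$$\beta(u)=\lambda\|u_E\|^2,\qquad\operatorname{Ric}(u,u)=-\tfrac32m\lambda\|u_E\|^2. \tag{20}$$

We shrink the open set so that $\dim E$ is constant.

*Step 3: the cone.* Step 1 gives $(\nabla_vh)(v,v)=3\mu(v)h(v,v)$. The quadratic components of $h(v,v)$ have no common factor. Otherwise the quotient would be a constant or linear map with null values, and all $h(v,v)$ would be parallel. Therefore $\mu$ is a linear form.

By the Codazzi equation $\nabla h$ is symmetric, so

$$(\nabla_uh)(v,v')=\mu(u)h(v,v')+\mu(v)h(u,v')+\mu(v')h(u,v).$$

Differentiating $h(\zeta,\cdot)=0$ for a section $\zeta$ of $\mathcal N$ now gives $h(\nabla_u\zeta+\mu(\zeta)u,\cdot)=0$. This is (11). By the Gauss equation and Lemma 6, the manifold is locally $\mathbb R^j\times Y$ or $\mathbb R^j\times\mathcal C(Y)$, with $E=TY$.

By (20), the Ricci tensor of $Y$ is a function times its metric. This function is constant, by Schur's theorem if $\dim Y\geqslant3$ and by Theorem 3 if $\dim Y=2$.

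In the product case, $\beta$ is then constant along geodesics. By (19), $\mu=0$ and then $\beta=0$, a contradiction. So we have a cone, with $\lambda=c/r^2$ for a constant $c$.

*Step 4: the base of the cone.* Take a unit-speed geodesic that starts tangent to $Y$ at $r=b$. Along it, $r^2=b^2+t^2$ and $\beta=cb^2/r^4$. The first equation in (19) gives $\mu=-t/(b^2+t^2)$. The second then gives $c=1/2$. So for a unit vector $v$ of $Y$,

$$R^Y_v=I-\tfrac34\Pi_v\quad\text{on }v^\perp. \tag{21}$$

Moreover $\mu$ vanishes on $TY$, so $(\nabla_vR)(\cdot,v)v=4\mu(v)R_v=0$ for $v\in TY$. The curvature tensor of the cone annihilates the radial direction. On $TY$ it is $r^2$ times the difference between the curvature tensor of $Y$ and that of constant curvature one. It follows that $(\nabla_vR^Y)(\cdot,v)v=0$ for all $v$. This identity implies that $Y$ is locally symmetric (Besse, 1978, Proposition 2.35).

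By (21), $Y$ has positive curvature. By Cartan's classification it is locally a round sphere or a complex, quaternionic or octonionic projective space (Helgason, 1978). The eigenvalues in (21) lie in $\{1/4,1\}$, and $1/4$ occurs. A sphere must therefore have curvature $1/4$, and is locally $\mathbb RP^q$ of diameter $\pi$. The other spaces must have curvatures between $1/4$ and $1$, which again means diameter $\pi$. Lemma 7 and (8) complete the proof. □

## 8. Conclusions

Curvature does not always cause continuum Isomap to lose information, provided the negative eigenvalues are kept. It always does for surfaces. In dimension three, the only exceptions are cones over spheres of integer radius. In any dimension, a single negative eigenvalue characterizes the rank-one cones, up to a Euclidean factor.

Two operations produce further local examples. A product of cones with finite spectra is again such a cone. The base of such a cone may also be enlarged by an integer factor $k$, since $\cos kd_Y$ is a polynomial in $\cos d_Y$. We conjecture that, locally, every manifold with a finite spectrum arises by these operations from Euclidean spaces and rank-one cones. Corollary 4 and Theorems 5 and 10 prove this for $n\leqslant3$ and for $n_-=1$. The remaining curved cases are open.
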